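# Possibilistic deduction faster than sorting : the certainty degrees of all the atoms of a propositional Horn base

Claude

*Autonomous unpublished manuscript*

**Abstract :** This paper deals with propositional Horn clauses weighted by lower bounds of a necessity measure, when the weights can only be compared. We show that the certainty degrees of all the atoms of a base of size $m$ can be computed exactly in expected time $O(m(\log m)^{2/5}(\log\log m)^2)$, on a random access machine with words of logarithmic length. Optimal derivations, the inconsistency degree and the atoms which remain accepted under partial inconsistency are obtained within the same bound. The usual method, which sorts the weights, takes time of order $m\log m$. The bound also holds for solving a deterministic graphical game from all its positions, and for single-source bottleneck paths, where it improves on the $O(m\sqrt{\log m})$ bound of Duan, Lyu, Wu and Xie.

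## 1. Introduction

Several methods are available for computing certainty degrees in possibilistic logic. Dubois, Lang and Prade [7], [8] reduce the question to the search for an optimal refutation, and stress that the outcome depends only on how the weights are ordered. For one query, logarithmically many classical satisfiability tests suffice (Lang [15]). For Horn clauses, one can sort the weights and release the clauses in decreasing order into the linear-time procedure of Dowling and Gallier [3], or use Knuth's generalization of Dijkstra's algorithm [14]. This gives the degrees of all the atoms in time $O(m\log m)$. The whole extra cost of uncertainty is then that of ordering the weights, and one may ask how much of it is needed.

Related questions have been studied for graphs and games. Gabow and Tarjan [11] find one bottleneck path in time $O(m\log^* m)$. Andersson et al. [1] obtain a similar bound for one position of a deterministic graphical game, but sort the payoffs in order to solve all the positions (see also [2], and Gorbachev [13] for a counterexample to a linear-time claim made there). Duan, Lyu, Wu and Xie [4] compute the bottleneck paths to all destinations in expected time $O(m\sqrt{\log m})$. Their result, like the recent work on shortest paths [5], [6], [12], concerns graphs, that is, rules with one premise. We know of no published bound below that of sorting for all the degrees of a general Horn base.

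Here we treat general propositional Horn bases and go below the exponent $1/2$. We borrow from [4] the recursion on sampled thresholds, the partition into small connected blocks, and the charging of work to the arcs which the recursion destroys. In [4], locating a weight among $2^L$ thresholds costs $L$ comparisons per destroyed arc, and $(\log m)/L$ passes are needed, whence the square root. We make many destroyed arcs share one such search, by postponing every inference until it is needed or spreads over many blocks. Local searches of bounded size are used in [9], [5], [6], and tables for small subproblems in [10]. The new ingredient is a system of links which remembers the postponed inferences, so that they can still be combined by conjunctive rules.

Sections 2 and 3 reduce the problem to one pass, which is described in section 4 and analyzed in section 5. An example follows. Lastly we turn to partial inconsistency, games and paths.

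## 2. Background

A base $\mathcal H$ is a finite set of weighted propositional Horn clauses $(c\ (N\ \alpha))$, with $\alpha\in\,]0,1]$. Its size $m\ge4$ is the number of clauses plus the number of occurrences of literals. Let $\mathcal H_\theta$ be the set of clauses of weight at least $\theta$, without their weights.

The *degree* $d(p)$ of an atom $p$ is the greatest weight $\theta$ such that $p$ follows from the definite clauses of $\mathcal H_\theta$, or 0 if there is none. When all the clauses are definite, it is the valuation of an optimal refutation of $\mathcal H\cup\{(\neg p\ (N\ 1))\}$ in the sense of [8]. Negative clauses are dealt with in section 7.

We use a random access machine with words of $\Theta(\log m)$ bits. Arithmetic and shifts are applied only to indices and codes. The only operation on weights is their comparison, at unit cost. Ties are broken by the numbers of the clauses, which does not affect the values of the degrees.

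<u>Theorem 1</u> : In this model, the degrees of all the atoms of a propositional Horn base of size $m$ are computed by a randomized algorithm which is always correct and runs in expected time $O(m(\log m)^{2/5}(\log\log m)^2)$.

It is convenient to work with *networks*. A network is a directed graph whose vertices are called *gates* and whose arcs are called *wires*. We adopt the following conventions :

- At most two wires enter a gate, and at most two leave it. Connectedness ignores the direction of wires.
- A gate $v$ is either an *input*, which receives no wire and carries a weight called its *key*, or has a *quota* $c(v)\in\{1,2\}$. Keys are distinct.
- A set of gates is *closed* if it contains every non-input gate $v$ which receives at least $c(v)$ wires from it.
- A *level* is a key of the initial network, or $\pm\infty$. For a level $\theta$, $D(\theta)$ is the least closed set containing the inputs of key at least $\theta$.
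- The *degree* $d(v)$ is the greatest level $\theta$ such that $v\in D(\theta)$. Gates outside $D(-\infty)$ are removed beforehand, so every degree is a key.

The definite clauses of a base are translated as follows. Each clause gives an input carrying its weight, and a conjunction of this input with its premises. Each atom gives the disjunction of the clauses which conclude it. Large conjunctions, disjunctions and fan-outs are replaced by binary trees. This takes time $O(m)$ and preserves the positive degrees of the atoms.

The *direct method* sorts the keys and releases the inputs in decreasing order, with forward chaining after each release. For $n$ gates and $q$ keys it takes time $O(n+q\log q)$.

An ordered partition $(X_1,X_2,\dots)$ of the gates is *descending* if $d(u)>d(v)$ whenever a wire, in either direction, joins $u\in X_i$ and $v\in X_j$ with $i<j$. The *subnetwork* on $X_i$ keeps the wires internal to $X_i$, and reduces the quota of each gate by the number of wires which it receives from earlier classes.

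<u>Lemma 1.1</u> : In the subnetworks of a descending partition, the quotas are positive and the degrees are unchanged.

<u>Proof</u> : By the definition of degrees,

(1) a non-input gate $v$ cannot receive $c(v)$ wires from gates of degree greater than $d(v)$.

Hence the reduced quotas are positive. Let $D_i(\theta)$ be the set derived in the subnetwork on $X_i$. Suppose that $v\in X_i$ receives its reduced quota from $X_i\cap D(\theta)$. If $d(v)<\theta$, these wires and those coming from earlier classes contradict (1). Thus $X_i\cap D(\theta)$ is closed in the subnetwork, and it contains $D_i(\theta)$.

Conversely, list the gates in the order in which the direct method derives them. A non-input gate $v\in X_i$ receives $c(v)$ wires from gates listed before it. These have degree at least $d(v)$, so none is in a later class. By induction along the list, $v\in D_i(d(v))$. Therefore $D_i(\theta)=X_i\cap D(\theta)$ for every $\theta$. Q.E.D.

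## 3. Reduction to one pass

Throughout the computation we put

$$k=\left\lceil(\log_2(m+1))^{1/5}\right\rceil\ge2,\qquad \ell=\log_2k .$$

Select each key independently with probability $k^{-5}$ and sort the selected keys. This takes expected time $O(m)$ and is the only use of randomness. The selected keys cut the scale into intervals $[\theta,\tau[$, called *gaps*. Build a balanced binary tree whose leaves are the gaps, and identify each node with the union of its gaps. The tree has $O(m)$ nodes and height at most $k^5$.

For an internal node $I_0$, truncate its subtree at depth $k^3$. The leaves of the truncated subtree are the *slices* of $I_0$.

<u>Theorem 2</u> : Consider a network of $n$ gates, all of whose degrees lie in $I_0$, and whose connected components have at least $k^2$ gates. Let $t$ be the number of slices of $I_0$, and $r$ the number of wires whose ends have their degrees in different slices. Using a table built once in time $O(m)$, one can compute deterministically, in time

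$$O\big(t+(n+k^2r)\,\ell^2\big),$$

a descending partition with two possibly empty classes $Y_J,X_J$ for each slice $J$, such that

- every connected component of $Y_J$ has at most $5k^3$ gates ;
- all the degrees of $X_J$ lie in $J$.

We call this computation a *pass*.

<u>Proof of theorem 1 from theorem 2</u> : We start with the whole network and the root of the tree. At a gap, we use the direct method. At an internal node, we solve directly the components with fewer than $k^2$ gates, and run a pass on the others. We then solve directly each component of each subnetwork $Y_J$, and treat each nonempty subnetwork $X_J$ recursively at the node $J$. Lemma 1.1 gives correctness.

A gate takes part in at most $k^5/k^3=k^2$ passes. A wire counted in $r$ is internal to no $X_J$, so it is counted only once. Each node of the tree is a slice in at most one pass. The passes therefore cost $O(mk^2\ell^2)$ altogether.

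The direct method is applied to each gate once. On components of at most $5k^3$ gates it costs $O(\ell)$ per gate. The gap of a given key contains at most $2k^5$ keys in expectation. By concavity of the logarithm, sorting within the gaps costs $O(m\ell)$ in expectation. The total is $O(mk^2\ell^2)$, which is the announced bound. Q.E.D.

## 4. Postponed inferences

We first partition the gates into connected *blocks* having between $k^2$ and $5k^2$ gates. To do so, take a rooted spanning tree of each component and, from the leaves upward, detach a subtree as soon as its remaining size reaches $k^2$. A gate has at most four neighbours, so this subtree has at most $4k^2$ gates. What is left at the root is added to an adjacent block.

For a block $b$, let $b^+$ consist of $b$ and of the gates which send a wire into $b$.

The pass examines the slices from the highest to the lowest. It maintains :

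- a current level $\tau$, initially the upper end of $I_0$ ;
- a set $S$ of *settled* gates, initially empty ;
- *links*, which are unordered pairs of adjacent blocks, each with a level ;
- *tokens*, which are sets of $k$ blocks, each with a level ;
- a set of *waiting* blocks.

Initially there are no links or tokens, and every block is waiting.

For a set $W$ of blocks, let $\mathrm{cl}_W(\theta)$ be the set of unsettled gates of $W$ obtained by forward chaining inside $W$, starting from $S$ and from the inputs of $W$ with key at least $\theta$. It depends on $S$ only through the sets $S\cap b^+$, $b\in W$. We say that $W$ *leaks* at $\theta$ to a block $b'\notin W$ if a wire goes from $\mathrm{cl}_W(\theta)$ into $b'$. We say that $W$ *reaches* $b'\notin W$ at $\theta$ if it leaks to $b'$ at $\theta$, or if a link of level at least $\theta$ joins a block of $W$ to $b'$.

The first procedure explores the surroundings of a waiting block without settling anything.

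**PROBE**($b$)

1. Put $W=\{b\}$ and $\lambda=\tau$.
2. While $|W|<k$ :
   - Find the greatest level $\mu$ at which $W$ reaches some block $b'$. If there is none, go to 4.
   - Replace $\lambda$ by $\min(\lambda,\mu)$.
   - If $b'$ is reached by a leak, through a wire leaving $a\in W$, create the link $\{a,b'\}$ with level $\lambda$, or raise its level to $\lambda$ if it exists with a lower level.
   - Add $b'$ to $W$.
3. If $W$ meets a token of level at least $\lambda$, do nothing. Otherwise *dismiss* all the tokens which $W$ meets, and make $W$ a token of level $\lambda$.
4. The block $b$ stops waiting.

The second procedure treats the next slice $J=[\theta,\tau[$. It is called when no block is waiting, and it *visits* each block at most once.

**SETTLE**($J$)

1. Visit the blocks of the tokens whose level lies in $J$, and those of the tokens dismissed since the previous call (or since the start). If $J$ is the lowest slice, visit all the blocks.
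2. Apply the following rules as long as possible :
   - When $b$ is visited, settle its inputs of key at least $\theta$, and visit the blocks linked to $b$ at level at least $\theta$.
   - Settle every gate which receives its quota of wires from settled gates.
   - When a gate of $b^+$ becomes settled, declare $b$ *changed* and visit it. If $b$ belongs to a token, delete this token and visit all its blocks.
3. Erase every link both of whose ends have changed during this call. Put $\tau=\theta$, and make the changed blocks waiting.

The pass first probes all the blocks. Then, for each slice in turn, it calls SETTLE and probes the waiting blocks.

It remains to say how the tokens whose level lies in $J$ are found. We traverse the truncated subtree depth first, upper child first. Each token is stored in a doubly linked list attached to a node which contains its level, initially $I_0$. On entering an internal node, we *move* each of its tokens to the appropriate child, by one comparison.

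We shall see that a token created after SETTLE($J$) has its level in the part of $I_0$ below $J$. This part is the disjoint union of the at most $k^3$ nodes pending on the traversal stack, and the token is placed in one of them by binary search. Consequently, when a slice is entered, its list contains exactly the tokens whose level lies in it.

*N.B.* : In general $S$ is smaller than $D(\tau)$. An inference which stays within a few blocks may remain unperformed long after its level has been passed.

## 5. Correctness and cost of a pass

A *$\theta$-component* is a connected component of the graph formed on the blocks by the links of level at least $\theta$. It is *quiet* if it has fewer than $k$ blocks and does not leak at $\theta$. The following properties hold between calls of the two procedures.

**(A)** $S$ is closed and $S\subseteq D(\tau)$.

**(B)** For every link $\{a,b\}$ of level $\lambda$, some unsettled gate of $a^+\cap b^+$ has degree at least $\lambda$.

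**(C)** Tokens are pairwise disjoint. A token of level $\lambda$ is connected by links of level at least $\lambda$, and $\lambda<\tau$. Levels of links and tokens are keys of the current network.

**(D)** For every $\theta\le\tau$, each $\theta$-component contains a waiting block, or contains a token of level at least $\theta$, or is quiet.

**(E)** If $b$ is waiting, every unsettled gate of $b^+$ has degree less than $\tau$.

They clearly hold initially. Note that (A) gives $\mathrm{cl}_W(\theta)\subseteq D(\theta)$ for $\theta\le\tau$. Since $k\ge2$, (B) and (C) give

(2) if $b$ belongs to a token of level $\lambda$, some unsettled gate of $b^+$ has degree at least $\lambda$.

<u>Lemma 2.1</u> : PROBE preserves (A)-(E).

<u>Proof</u> : Neither $S$ nor $\tau$ changes, so (A) and (E) remain true. When a link $\{a,b'\}$ is created or raised to $\lambda$, the set $W$ leaks at $\mu\ge\lambda$. The tail of the leaking wire then belongs to $\mathrm{cl}_W(\lambda)\subseteq D(\lambda)$. It is unsettled and lies in $a^+\cap b'^+$, which proves (B).

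As $S$ is closed, $\mathrm{cl}_W(+\infty)$ is empty, so each $\mu$ is a key of the network. If $\{b\}$ reached a block at $\tau$, an unsettled gate of $b^+$ would have degree at least $\tau$, contrary to (E). Hence $\lambda<\tau$ after the first iteration. The successive values of $\lambda$ do not increase, and each added block is linked to an earlier one at a level at least equal to the current $\lambda$. With step 3, this proves (C).

For (D), fix $\theta\le\tau$. Let $W_\theta$ consist of $b$ and of the blocks added while $\lambda\ge\theta$. This set is connected by links of level at least $\theta$. Every link which the probe creates or raises to such a level is internal to $W_\theta$. Let $K$ be the $\theta$-component of $b$ after the probe.

- Suppose $|W_\theta|=k$. Then step 3 is executed with $\lambda\ge\theta$. The component $K$ contains either the new token, or a token of level at least $\lambda$ which meets $W$.
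- Suppose $|W_\theta|<k$. At the iteration starting with $W=W_\theta$, either $\mu$ did not exist or $\mu<\theta$. Thus $W_\theta$ reached no block at $\theta$. Later iterations only create or raise links to levels below $\theta$. Hence $K=W_\theta$, and $K$ is quiet.

Any other $\theta$-component was already a $\theta$-component before the probe. It keeps its waiting blocks, and stays quiet if it was so. It also keeps its tokens of level at least $\theta$. Indeed, if such a token is dismissed, it meets the new token, whose level is higher, and so it lies in $K$. Q.E.D.

<u>Lemma 2.2</u> : After SETTLE($J$), where $J=[\theta,\tau[$,

(3) for each visited block $b$, all the gates of $b^+$ of degree at least $\theta$ are settled.

Moreover (A)-(E) are preserved.

<u>Proof</u> : Let $S$, the components and the sets $\mathrm{cl}$ refer to the state before the call, and let $S'$ be the new set of settled gates. It is closed and contained in $D(\theta)$, which gives (A).

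The visited blocks form a union of $\theta$-components. No block was waiting, and every token of level at least $\theta$ had its level in $J$ and was visited. By (D), the unvisited $\theta$-components are quiet. We claim that

(4) $\displaystyle D(\theta)=S'\cup\bigcup_{K\text{ unvisited}}\mathrm{cl}_K(\theta).$

The right-hand side $Z$ is contained in $D(\theta)$ and contains all the inputs of key at least $\theta$. It suffices to show that $Z$ is closed. Let $v$ receive its quota from $Z$.

- If the block of $v$ is visited, none of these wires comes from a set $\mathrm{cl}_K(\theta)$ with $K$ unvisited, since $K$ does not leak. They all come from $S'$, so $v\in S'$.
- If $v$ lies in an unvisited component $K$, none of them comes from $S'\setminus S$, since the block of $v$ has not changed. None comes from $\mathrm{cl}_{K'}(\theta)$ for another unvisited $K'$, since $K'$ does not leak. They all come from $S\cup\mathrm{cl}_K(\theta)$, and $v$ belongs to this set.

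This proves (4). If $b$ is visited and $K$ is not, a gate of $b^+$ cannot belong to $\mathrm{cl}_K(\theta)$, for $K$ would leak to $b$. Hence (3) holds, and (E) follows because changed blocks are visited.

If the gate which witnesses (B) for a link becomes settled, both ends change and the link is erased. Thus (B) is preserved. By (2) and (3), a token whose level lies in $J$ has a changed block and is deleted. The surviving tokens have no changed block and keep their links, whence (C).

For (D), let $\theta'\le\theta$ and consider an old $\theta'$-component. If none of its blocks has changed, it remains a component, keeps its tokens, and stays quiet if it was so. Otherwise it may break into several components. Each of them contains a changed block, since only links between changed blocks are erased. Each therefore contains a waiting block. Q.E.D.

Let $S_J$ be the set of gates settled during SETTLE($J$), where $J=[\theta,\tau[$. We put

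$$Y_J=S_J\cap D(\tau),\qquad X_J=S_J\setminus Y_J .$$

The classes are ordered by decreasing slices, with $Y_J$ before $X_J$.

<u>Lemma 2.3</u> : This partition has the properties required by theorem 2. It is obtained from the sets $S_J$ in time $O(n+t)$.

<u>Proof</u> : Every gate is settled in the end, by (3) applied to the lowest slice. Suppose that a wire joins $u\in S_J$ and a gate $v$ settled in a later call. If $b$ is the block containing the head of this wire, both $u$ and $v$ lie in $b^+$. The block $b$ is therefore visited during SETTLE($J$), and (3) gives $d(v)<\theta\le d(u)$. Thus the sets $S_J$ form a descending partition.

By lemma 1.1, forward chaining at level $\tau$ in the subnetwork $S_J$ finds $Y_J$ in linear time. The degrees of $Y_J$ lie above $J$ and those of $X_J$ lie in $J$, so the refined partition is still descending.

Just before SETTLE($J$), no block is waiting and all the tokens have levels below $\tau$. All the $\tau$-components are then quiet. The argument used for (4), with no visited block, gives $D(\tau)=S\cup\bigcup_K\mathrm{cl}_K(\tau)$. No wire goes from $\mathrm{cl}_K(\tau)$ to a block outside $K$. A connected subset of $Y_J\subseteq D(\tau)\setminus S$ therefore lies in a single $K$, which has at most $5k^3$ gates. Q.E.D.

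We now count the operations. A *piece* is a pair $(b,J)$ such that some gate of $b^+$ has its degree in the slice $J$. Let $P$ be the number of pieces.

<u>Lemma 2.4</u> : We have $P\le n/k^2+r$. During the pass there are at most $P$ changes of blocks (counted once per block and per call), at most $2P$ probes, and at most $2k^2P$ moves of tokens.

<u>Proof</u> : The wires whose heads lie in $b$ connect $b^+$. If $b$ has $j$ pieces, at least $j-1$ of these wires are counted in $r$. These sets of wires are disjoint, and there are at most $n/k^2$ blocks. This bounds $P$.

When $b$ changes, a gate of $b^+$ becomes settled. By (3), all the gates of $b^+$ whose degrees lie in the same slice are settled at the end of that call. Distinct changes of $b$ thus correspond to distinct pieces. Each block has at least one piece, and it is probed once initially and once after each change. This gives the next two bounds.

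Suppose that a token is moved at a node $I$. For each of its $k$ blocks $b$, choose an unsettled gate of $b^+$ as in (2), and charge the piece $(b,J)$ of this gate. The slice $J$ is contained in $I$ or lies above $I$. As tokens are disjoint, a piece is charged at most once at each node. We show that it is charged at no more than $2k^3$ nodes.

At most $k^3$ internal nodes contain $J$. Suppose now that $(b,J)$ is charged at a node $I$ lying below $J$ on the scale. The level of the token belongs to a slice $J^*\subseteq I$. There are three cases :

- the token survives until $J^*$, and its blocks are visited during SETTLE($J^*$) ;
- it is deleted earlier, and its blocks are visited at that moment ;
- it is dismissed earlier, and its blocks are visited in the next call of SETTLE, which is no later than SETTLE($J^*$).

In each case $b$ is visited during the call for some slice of $I$. By (3), all the gates of $b^+$ with degree in $J$ are then settled. Hence $(b,J)$ cannot be charged at a later node disjoint from $I$. The nodes below $J$ on the scale at which it is charged are therefore nested, and there are at most $k^3$ of them.

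There are at most $2k^3P$ charges in all, and each move makes $k$ of them. Q.E.D.

A probe may cover about $k^3$ gates, which is more than we can afford to read. The next lemma avoids reading them.

<u>Lemma 2.5</u> : With a table built once in time $O(m)$, a preprocessing of cost $O(n\ell)$ per pass, and $O(k^2\ell)$ operations per change of a block, steps 1 and 2 of a probe take time $O(k^2\ell^2)$.

<u>Proof</u> : In each block, sort the inputs by decreasing keys and number the gates locally, starting with the inputs in this order. A local number has $O(\ell)$ bits. The *code* of a block lists its internal wires and, for each gate, whether it is an input, whether it is settled, its quota, the number of wires it receives from settled gates, and the total number of wires which leave it. The code has $O(k^2\ell)$ bits and contains no key. It is rebuilt when the block changes.

Each block has $O(k^2)$ neighbouring blocks. It keeps them in a search tree, which gives for each neighbour the link, if any, and a packed list of the wires between the two blocks, in local numbers. A second balanced tree keeps its links ordered by level. These structures are built and maintained within the stated bounds.

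A set $W$ of at most $k$ blocks is described by their codes and by the lists of wires between them, each list being preceded by the positions in $W$ of its two blocks. There are $O(k^3)$ wires in all, so the description has $O(k^3\ell)=o(\log m)$ bits and fits in $O(1)$ words. Adding a block to $W$ requires at most $k$ searches and $O(k)$ concatenations, hence time $O(k\ell)$.

Whether $W$ leaks at $\theta$ is determined by this description and by the number of keys at least $\theta$ in each block. We tabulate the answer for all such data, together with the tail of a leaking wire when there is one. The table is built by brute force in time $2^{O(k^3\ell)}=O(m)$. A test at a given level then takes at most $k$ binary searches and one access to the table, that is, time $O(k\ell)$.

The greatest level at which $W$ leaks, if there is one, is a key of $W$. To find it, keep in each block an interval of candidate keys, initially all of them. Take the middle key of each nonempty interval, weighted by the length of the interval, and find the weighted median $x$ of these keys by sorting them. At least a quarter of the candidates are $\ge x$, and at least a quarter are $\le x$. If $W$ leaks at $x$, record $x$ and discard the candidates $\le x$ ; otherwise discard those $\ge x$. There are at most $5k^3$ candidates, so $O(\ell)$ rounds suffice. This costs $O(k\ell^2)$ for each of the fewer than $k$ iterations of the probe.

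To find the highest link leaving $W$, keep a cursor in the ordered links of each block of $W$, and advance it past the links which lead into $W$. Each cursor advances at most $k$ times during the probe, and each iteration compares at most $k$ cursors. The links which the probe creates or raises are internal to $W$ from then on, so their recording can wait until step 2 ends. The work on links is thus $O(k^2\ell)$. Q.E.D.

<u>Proof of theorem 2</u> : Correctness is given by lemmas 2.1 to 2.3. By lemmas 2.4 and 2.5, the explorations, the maintenance of the blocks and the moves cost $O(n\ell+Pk^2\ell^2)$.

Each probe creates at most one token. Testing it in step 3, placing it in a list, removing it and requesting the visit of its blocks take time $O(k)$ in all.

In SETTLE, forward chaining costs $O(1)$ per settled gate. The settled inputs of a block form a prefix of its sorted list, and we keep a pointer to its highest link. A visit therefore costs $O(1)$, unless the block has an unsettled input of key at least $\theta$ or a link of level at least $\theta$. In that case the block changes, by (B) and (3), and we charge $O(k^2)$ to this change.

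Adding $O(n+t)$ for the traversal and for lemma 2.3, the cost of the pass is $O(t+n\ell+Pk^2\ell^2)$. The inequality $P\le n/k^2+r$ concludes. Q.E.D.

## 6. Illustrative example

Consider four inputs $u,v,w,x$ with keys 0.9, 0.6, 0.8 and 0.3, and the certain rules

$$u\wedge v\to p,\qquad p\wedge w\to q,\qquad q\wedge x\to z .$$

For readability we take $k=3$ and use undersized blocks :

$$b_1=\{u\},\quad b_2=\{v,p\},\quad b_3=\{w,q\},\quad b_4=\{x,z\}.$$

The slices are $[0.7,1[$, $[0.5,0.7[$ and $[0,0.5[$.

The probe from $b_1$ creates the link $\{b_1,b_2\}$ at level 0.9 and the link $\{b_2,b_3\}$ at level 0.6. It makes $\{b_1,b_2,b_3\}$ a token of level 0.6. The probes from $b_2$ and $b_3$ find the same set and leave this token in place. The probe from $b_4$ reaches nothing.

Nothing is done in the first slice, although the degrees of $u$ and $w$ lie in it. Indeed the 0.7-components $\{b_1,b_2\}$, $\{b_3\}$ and $\{b_4\}$ are quiet. In the second slice $J$, the token causes $u,v,w,p,q$ to be settled. We obtain $Y_J=\{u,w\}$, which is solved directly, and $X_J=\{v,p,q\}$, which is passed to the recursion. The last slice settles $x$ and $z$. Only one level, 0.6, has been moved down the tree.

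## 7. Partial inconsistency, games and paths

In [8], a conclusion drawn from a partially inconsistent base is accepted when its optimal refutation has a valuation strictly greater than the inconsistency degree $\mathrm{Inc}(\mathcal H)$.

<u>Corollary 1</u> : For a necessity-valued propositional Horn base, one can compute $\mathrm{Inc}(\mathcal H)$, the set of accepted atoms, and a common acyclic graph containing an optimal derivation of each of them, in the model and expected time of theorem 1.

<u>Proof</u> : Give a new atom $\bot$ as conclusion to every clause without a positive literal. Then $\mathcal H_\theta$ is inconsistent if and only if forward chaining derives $\bot$, and it entails $p$ if and only if forward chaining derives $p$ or $\bot$. Thus $\mathrm{Inc}(\mathcal H)=d(\bot)$, the optimal valuation for $p$ is $\max(d(p),d(\bot))$, and $p$ is accepted exactly when $d(p)>d(\bot)$.

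Once the degrees are known, keep the clauses whose conclusion $p$ has positive degree, and whose weight and degrees of premises are all at least $d(p)$. When the clauses are released in decreasing order, each atom is first derived by such a clause. Ordinary forward chaining on the clauses kept therefore derives every atom of positive degree, in linear time. Record the first clause which derives each atom. By induction, the recorded derivation of $p$ uses only weights at least $d(p)$. Q.E.D.

A *deterministic graphical game* [1] is played by Max and Min on a finite directed graph. Each non-terminal position has at least one successor and belongs to one player, who chooses the next position. Terminal positions carry real payoffs, and an infinite play pays 0. Payoffs may be compared with each other and with 0.

<u>Corollary 2</u> : For a game of size $m$, the values of all the positions, and positional strategies which are optimal from all of them, can be computed in the model and expected time of theorem 1.

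<u>Proof</u> : Take the positions as atoms. A terminal with positive payoff gives a fact weighted by this payoff ; only the order of the weights matters. A position of Max follows with certainty from any one of its successors, and a position of Min from their conjunction.

If a position is derived at a level $\theta>0$, Max can force a payoff at least $\theta$ by following the derivation. Otherwise Min can keep the play outside the derived set, and the payoff is less than $\theta$. The positive values are thus the degrees. Exchanging the players gives the negative values, and the remaining values are 0.

At positions of positive value, let Max follow the derivations recorded in the proof of corollary 1. Elsewhere let him choose a successor of greatest value. The value then never decreases along a play. A play which meets a positive value ends at a terminal, and an infinite play pays 0, which is at least its initial value. This strategy is optimal, and that of Min is symmetric. Q.E.D.

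<u>Corollary 3</u> : In a directed graph of size $m$ with real capacities, the bottleneck values from one source to all the vertices can be computed in the model and expected time of theorem 1.

<u>Proof</u> : Make the source a certain fact, and each arc $(p,q)$ a clause $\neg p\vee q$ weighted by its capacity. The degree of a reachable vertex other than the source is the maximum, over the paths leading to it, of the least capacity on the path. Q.E.D.

## 8. Concluding remarks

The conclusions of possibilistic Horn deduction depend on the ordering of the weights, but all the degrees of atoms can be obtained in asymptotically less time than this ordering. The exponent $2/5$ balances three costs. Up to factors $\log\log m$, passes of depth $L$ cost $(\log m)/L$ per gate, while each destroyed wire pays $L/k$ for moves and $k^2$ for probes.

The result is asymptotic, and no gain is claimed on bases of ordinary size. It applies to first-order clauses with variable certainty weights only after a finite instantiation, $m$ being then the size of the ground base. Clauses weighted by possibility degrees are not covered. We leave open whether the same bound can be reached deterministically, and whether linear time is possible.
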